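# Near-Optimal Geographical Load Balancing with Markov Renewable Sources: an Index Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation of $N$ micro-datacenters shares a Poisson stream of jobs that cannot be moved once started. Each site has a renewable source, modeled as an irreducible finite Markov chain that may differ from site to site. We ask how much renewable power a scheduler can use.

For every job-size distribution with finite mean, we construct an index on the states of a source that depends neither on the load nor on the other sites. It yields an explicit upper bound $\Phi$ for all policies, including those that defer jobs. If the sources are independent and the sizes have a nonincreasing hazard rate, sending each job to the idle site of largest index comes within $2\sqrt{N\ln N}+\sqrt N$ of $\Phi$. This error is uniform over all sources, whatever their numbers of states and mixing times, and no global attractor assumption is needed. For independent sources and general sizes, a load-dependent policy that offloads a few jobs comes within $O(\sqrt{N\ln N})$ of $\Phi$, with a constant that depends only on the size distribution.

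## 1 Introduction

Datacenters in different places see different weather, so a federation can save grid energy by running jobs where renewable power is available. Neglia, Sereno and Bianchi [1] quantified this saving for identical sites that alternate between a sunny and a cloudy state. They assumed exponential job sizes and a scheduler that prefers sunny sites, and derived a simple mean field formula for that scheduler. Its optimality was suggested but not proved, and sources with more states were proposed as a route to realism.

With richer sources it is no longer clear what the scheduler should do. Consider a site that is fully powered now but rarely stays so for long. It attracts jobs that then run mostly on the grid. The obvious repair is to rank sites by the renewable energy that a job can expect over its whole duration. This ignores a second effect: if a site expects sunshine only later, a later job could collect it, leaving the present job free to go elsewhere. We show in Section 5 that the first rule can lose almost all of the achievable renewable energy, and the second almost half.

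We determine the optimum up to a lower-order term for arbitrary independent finite Markov sources and arbitrary job sizes with finite mean. When the sizes have a nonincreasing hazard rate, a fixed ranking of the states achieves it at every load. This class includes exponential, hyperexponential and Lomax sizes, and Weibull sizes with shape at most one.

The error bounds contain no parameter of the sources. A state may therefore encode a detailed local forecast, and the sources may change with $N$. We obtain this uniformity without analyzing the discontinuous mean field dynamics. Instead we show that the index rule selects an essentially deterministic threshold in the finite system, and that this threshold certifies near-optimality.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states and proves the theorems. Section 5 works out their consequences.

## 2 Related Work

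Geographical load balancing driven by prices or renewable supply was studied in [2, 3]. Our model extends that of [1], which evaluates one policy for two-state sources.

The control problem is related to restless bandits [4]; see [5] for a formulation of resource allocation in those terms. In that theory an index need not exist. The classical asymptotic optimality theorems for priority policies also assume that the mean field dynamics have a global attractor [6, 7, 8], which can fail [6].

Recent work removes the attractor assumption by using more elaborate policies built from a linear program [9, 10, 11]. The closest guarantee is that of Zhang, Hong and Wang [11], who obtain a gap of $O(N^{-1/2})$ per arm for fully heterogeneous arms under a mixing assumption. Faster rates are known under further conditions [8, 10, 12]. The models in [9, 10, 11] have discrete time and a budget at each step. For the dispatching problem we prove that an index always exists. For nonincreasing hazard rates, we bound the gap of the plain priority rule with absolute constants.

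A single site faces a multiple stopping problem with random refraction times [13]. Christensen and Lempa [14] reduce the exponential case to ordinary optimal stopping. In that case our index is a Gittins index [15], and our formula involves a running maximum, as in [16].

We borrow several tools. The index is built by the adaptive greedy method of Klimov [17] and Niño-Mora [18]. The positivity that this method requires comes from a monotonicity argument akin to one used for reusable resources in [19]. Coupling through hazard rates is classical [20], as is the principle that order preservation and conservation imply nonexpansiveness [21]. Our policy for general sizes follows a simulated system, an idea used in [9].

## 3 Problem

There are $N\ge2$ sites, each able to run one job at a time. Jobs arrive as a Poisson process of rate $N\lambda$. Their sizes are independent copies of a positive random variable $\sigma$ with law $G$, tail $\bar G$ and finite mean $1/\mu$. A size becomes known only when the job ends. The load is $\rho=\lambda/\mu<1$.

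We call $G$ *DFR* (decreasing failure rate) if $\bar G(t)=\exp(-\int_0^t h)$ for a nonincreasing function $h$.

The source of site $i$ is an irreducible continuous-time Markov chain $X_i$ on a finite set $E_i$, with generator $Q_i$ and stationary law $\pi_i$. In state $x$ it covers a fraction $r_i(x)\in[0,1]$ of the power drawn by a running job. We make two assumptions on the vector $X=(X_1,\dots,X_N)$:

- It is stationary, and independent of the arrivals and sizes.
- Each $X_i$ remains Markov with generator $Q_i$ when the history of all of $X$ is observed.

To allow correlation, we partition the sites into mutually independent *regions* of sizes $n_1,n_2,\dots$, and put
$$D=\sum_k n_k^2 .$$
Independent sources give $D=N$. A datacenter whose servers share one source is an example of a region.

The system starts empty. A *policy* may use the whole observed history and independent randomization. It may start a job at any idle site, hold it for any length of time, or offload it to an outside facility that uses no renewable energy. A started job runs to completion at its site.

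Let $B_i(t)$ indicate that site $i$ is busy. The reward of a policy is the average renewable power it uses,
$$R=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_i B_i(t)\,r_i(X_i(t))\,dt .$$
Upper bounds on $R$ refer to the limit superior, and lower bounds to the limit inferior. If the federation carries the full load, its grid consumption is $N\rho-R$.

## 4 Fluid Model

We will associate with source $i$ an *index* $\gamma_i:E_i\to[0,1]$ and a *capacity* $\operatorname{cap}_i(A)$ for each $A\subseteq E_i$. Both are computed from $(Q_i,r_i,G)$ alone. The capacity is the fraction of time the site would be busy if it started a job whenever it was idle with its source in $A$. The fluid value of the federation is
$$\Phi=\int_0^1\min\{N\rho,\,C(u)\}\,du,\qquad C(u)=\sum_i\operatorname{cap}_i(\{\gamma_i>u\}). \tag{1}$$

The *index policy* sends each arrival to the idle site with the largest $\gamma_i(X_i(t))$, breaking ties by site label. If no site is idle, the job is offloaded in the *loss version*. In the *waiting version*, as in [1], it queues for the next free site.

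**Theorem 1.** *For every $G$, every policy satisfies $R\le\Phi$.*

**Theorem 2.** *If $G$ is DFR, both versions of the index policy satisfy*
$$R\ \ge\ \Phi-2\sqrt{D\ln N}-\sqrt N .$$

**Theorem 3.** *For every $G$ there is a constant $c_G$ with the following property. For all $N$, $\rho$ and independent sources, some policy that starts or offloads each job on arrival satisfies*
$$R\ \ge\ \Phi-c_G\sqrt{N\ln N},$$
*and offloads jobs at rate at most $\mu c_G\sqrt{N\ln N}$.*

We first study one site in isolation, which gives Theorem 1. We then treat the interaction between sites.

### 4.1 Capacities

Drop the subscript $i$, and define the stochastic matrix
$$K=\mu\int_0^\infty\bar G(t)e^{tQ}\,dt .$$
We say that a job *collects* the integral of $f(X(t))$ over its execution. If it starts in state $x$, it collects $(Kf)(x)/\mu$ on average.

Given a source path and sizes $\sigma_1,\sigma_2,\dots$, the *greedy schedule* for a set $A$ has start times
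$$T_1=\inf\{t\ge0:X(t)\in A\},\qquad T_{n+1}=\inf\{t\ge T_n+\sigma_n:X(t)\in A\}. \tag{2}$$
The map $T_n\mapsto T_{n+1}$ is nondecreasing. Hence advancing the first start can only advance the later ones, and delaying it can only delay them.

**Lemma 1.** *For each nonempty $A\subseteq E$ there is a unique function $w^A$ that vanishes off $A$ and satisfies $Kw^A=1$ on $A$. It obeys*
$$w^A\ge0,\qquad Kw^A\le1\quad\text{on all of }E .$$
*Set $w^\emptyset=0$ and $\operatorname{cap}(A)=\pi w^A$. Then $\operatorname{cap}$ is nondecreasing in $A$, and $\operatorname{cap}(E)=1$.*

*Proof.* We first show that the submatrix of $K$ on $A$ is invertible. The stochastic matrix $P=\mathbb E e^{\sigma Q}$ has positive entries, and $KQ=\mu(P-I)$.

Suppose that $w=0$ off $A$ and $Kw=0$ on $A$. Changing sign if necessary, assume $c=\pi w\ge0$. Solve the Poisson equation $QV=c-w$. Then
$$QV=c\ge0\ \text{ off }A,\qquad \mu(PV-V)=c\ge0\ \text{ on }A .$$
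If $V$ attains its maximum at a state outside $A$, it also attains it at every state reachable in one jump. By irreducibility it attains its maximum somewhere in $A$. There $PV\ge V$ forces $V$ to be constant. Thus $w\equiv c$, and $Kw=0$ on $A$ gives $c=0$. This proves existence and uniqueness of $w^A$.

For $\alpha>0$, use the schedule (2) to define
$$V_\alpha(x)=\mathbb E_x\sum_ne^{-\alpha T_n},\qquad w_\alpha=\mu^{-1}(\alpha-Q)V_\alpha .$$
The sum has finite mean because $T_{n+1}\ge\sigma_1+\dots+\sigma_n$. Forbidding starts before time $t$ delays the schedule, so $V_\alpha\ge e^{t(Q-\alpha)}V_\alpha$. Differentiating at $t=0$ gives $w_\alpha\ge0$. Conditioning on the first jump gives $w_\alpha=0$ off $A$.

Forcing a start at time $0$ advances the schedule, and changes nothing if $X(0)\in A$. Therefore
$$V_\alpha\le1+\mathbb E\big[e^{\sigma(Q-\alpha)}\big]V_\alpha ,$$
with equality on $A$. With $K_\alpha=\mu\int_0^\infty\bar G(t)e^{t(Q-\alpha)}dt$, this reads $K_\alpha w_\alpha\le1$, with equality on $A$.

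As $\alpha\downarrow0$ we have $K_\alpha\to K$, so invertibility gives $w_\alpha\to w^A$. Both inequalities pass to the limit.

Finally, $\pi w_\alpha=\alpha\pi V_\alpha/\mu$, and enlarging $A$ can only advance the start times. Hence $\operatorname{cap}$ is nondecreasing. Also $w^E\equiv1$. ∎

### 4.2 The index and the upper bound

Starting from $g_0=r$, decrease $g_u$ according to
$$\frac{dg_u}{du}=-w^{A_u},\qquad A_u=\{x:g_u(x)>0\}.$$
While $A_u$ is nonempty, $w^{A_u}$ is nonnegative, nonzero and supported on $A_u$. So $g_u$ moves linearly until another coordinate reaches zero, and that coordinate then stays at zero. The computation ends after solving at most $|E|$ linear systems.

Define the index by
$$\gamma(x)=\min\{u\ge0:g_u(x)=0\}.$$
Then $A_u=\{\gamma>u\}$ and $r-g_\theta=\int_0^\theta w^{A_u}du$. By Lemma 1, for every $\theta\ge0$,
$$0\le g_\theta\le r\,\mathbf 1_{\{\gamma>\theta\}}, \tag{3}$$
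$$K(r-g_\theta)\le\theta,\quad\text{with equality on }\{\gamma\ge\theta\}. \tag{4}$$
Taking $\theta=\gamma(x)$ in (4) shows that $\gamma(x)\le Kr(x)\le1$. Consequently $g_1=0$, and $\pi g_\theta=\int_\theta^1\operatorname{cap}(A_u)\,du$ for $\theta\in[0,1]$.

Restore the site labels and put
$$U(\theta)=\theta N\rho+\sum_i\pi_ig_{i,\theta}=\theta N\rho+\int_\theta^1C(u)\,du .$$
The function $C$ is a nonincreasing, right-continuous step function. Therefore
$$\min_{0\le\theta\le1}U(\theta)=U(\theta^*)=\Phi,\qquad \theta^*=\min\{u\ge0:C(u)\le N\rho\}. \tag{5}$$

All three theorems use the following decomposition of the reward rate, in which the functions of site $i$ are evaluated at $X_i(t)$:
$$\sum_iB_ir_i=\sum_ig_{i,\theta}-\sum_i(1-B_i)g_{i,\theta}+\sum_iB_i(r_i-g_{i,\theta}). \tag{6}$$

*Proof of Theorem 1.* The first sum on the right of (6) has mean $\sum_i\pi_ig_{i,\theta}$, and the second sum is nonnegative.

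A job starts at a stopping time, and its size is independent of the history at that time and of the sources. By the strong Markov property and (4), it collects at most $\theta/\mu$ of the nonnegative function $r_i-g_{i,\theta}$ on average. The expected number of starts by time $T$ is at most $N\lambda T$. Thus $R\le U(\theta)$, and (5) finishes the proof. ∎

The same calculation shows what a policy must do to approach $U(\theta)$. It must leave few sites with $\gamma_i>\theta$ idle, and it must start almost all jobs at sites with $\gamma_i\ge\theta$. Since $U(\theta)\ge\Phi$ for every $\theta$, any deterministic threshold with these two properties will do.

### 4.3 Concentration of the idle sites

Assume that $G$ is DFR and consider the loss version. Fix the source paths, so that the sites have a deterministic, time-varying ranking.

The state $\xi_i$ of a site is either "idle" or the age of its job. We also allow the value $\infty$, which denotes a permanently busy site with hazard rate zero. States are ordered coordinatewise, with "idle" below every age.

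Fix a time $T$ and a set $Z$ of sites. For $t\le T$, let $\varphi(t,\xi)$ be the expected number of idle sites in $Z$ at time $T$, starting from $\xi$ at time $t$. Put
$$p_t(a)=\frac{\bar G(a+T-t)}{\bar G(a)},\qquad p_t(\text{idle})=0,\qquad p_t(\infty)=1 .$$
This is the probability that a job of age $a$ at time $t$ is still running at time $T$.

**Lemma 2.** *Two loss systems with the same ranking and initial states $\xi\le\xi'$ can be coupled so that the order persists. This remains true if the upper system is the waiting version. For two loss systems,*
$$0\le\varphi(t,\xi)-\varphi(t,\xi')\le\sum_i\big(p_t(\xi_i')-p_t(\xi_i)\big). \tag{7}$$

*Proof.* Use the same arrivals in both systems. Give each site a unit-rate Poisson process of points $(v,y)\in(0,\infty)^2$, shared by the two systems. A job ends at the first point for which $y$ is at most its hazard rate at time $v$.

Since $h$ is nonincreasing, a point that ends a job in the upper system leaves that site idle in the lower system. Completions therefore preserve the order, even if the upper site immediately takes a waiting job.

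Suppose the lower system assigns an arrival to site $i$. If $i$ is busy in the upper system, its age there is at least zero. If $i$ is idle in the upper system, that system chooses $i$ too, because its idle sites form a subset of those of the lower system. Arrivals therefore preserve the order as well.

It follows that the difference in (7) is nonnegative, and is at most the difference between the expected total numbers of busy sites at time $T$. Starting from $\xi$, this expected number is
$$\sum_ip_t(\xi_i)+N\lambda\int_t^T\bar G(T-v)\,\mathbb P(\text{some site is idle at time }v)\,dv .$$
The integral is no larger in the upper system than in the lower one, which proves (7). ∎

We now let the sources be random again.

**Lemma 3.** *Fix sets $H_i\subseteq E_i$ and a time $T$. In the loss version, let $F$ count the sites that are idle at time $T$ and have $X_i(T)\in H_i$. Then*
$$\mathbb P(F=0)\le\exp\left(-\frac{(\mathbb EF)^2}{8D}\right).$$

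*Proof.* Let $m(X)=\mathbb E[F\mid X]$ and $0\le z\le1/2$. The function $m$ is defined for every vector of source paths.

*Fluctuations due to the sources.* Let $m^{(i)}(X)$ be the corresponding expectation when site $i$ is permanently busy. It does not depend on $X_i$, and (7) gives $0\le m-m^{(i)}\le1$. Changing one source path therefore changes $m$ by at most $1$, and changing region $k$ changes it by at most $n_k$.

The bounded differences inequality [22] states that a function $f$ of independent variables, with oscillation at most $c_k$ in the $k$th variable, satisfies $\mathbb Ee^{-z(f-\mathbb Ef)}\le\exp(z^2\sum_kc_k^2/8)$. Hence
$$\mathbb Ee^{-z(m-\mathbb EF)}\le e^{z^2D/8}. \tag{8}$$

*Fluctuations due to the jobs.* Condition on $X$ and take $Z=\{i:X_i(T)\in H_i\}$. The process $M_t=\varphi(t,\xi(t))$ is a bounded martingale with $M_0=m$ and $M_T=F$.

Its filtration is generated by the arrival and completion point processes, which have intensities. Every martingale of such a filtration is a compensated sum of jumps at their points [23]. By (7), the jumps of $M$ are bounded as follows:

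- An arrival at time $t$ changes $M$ by at most $\bar G(T-t)$ in absolute value.
- The completion, at age $a$, of a job that arrived at time $T-v$ changes $M$ by at most $\bar G(v)/\bar G(a)$ in absolute value.

All jumps are thus at most $1$, and the predictable quadratic variation satisfies
$$\langle M\rangle_T\le W:=N\lambda\int_0^T\bar G(v)^2dv+\sum_jq(T-t_j,\sigma_j),$$
where
$$q(v,\sigma)=\int_0^{v\wedge\sigma}h(a)\frac{\bar G(v)^2}{\bar G(a)^2}\,da .$$
The sum runs over all arrivals $(t_j,\sigma_j)$ in $[0,T]$. Including the offloaded jobs only increases it, and makes it a sum over a marked Poisson process.

Since $(\bar G^{-2})'=2h\bar G^{-2}$ and $(\bar G^{-1})'=h\bar G^{-1}$, where the exponents denote powers,
$$0\le q\le\tfrac12,\qquad \mathbb E\,q(v,\sigma)=\bar G(v)-\bar G(v)^2 .$$
Thus $\mathbb EW=N\lambda\int_0^T\bar G\le N$. The exponential formula for Poisson processes and the bound $e^y-1\le5y/4$ on $[0,3/8]$ give
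$$\mathbb Ee^{3z^2W}\le e^{15z^2N/4}.$$

Because $e^y-1-y\le3y^2/4$ for $|y|\le1$, the process
$$\exp\{-2z(M_t-M_0)-3z^2\langle M\rangle_t\}$$
is a supermartingale. By Cauchy–Schwarz,
$$\mathbb E\big[e^{-z(F-m)}\mid X\big]\le\big(\mathbb Ee^{3z^2W}\big)^{1/2}\le e^{15z^2N/8}. \tag{9}$$

Combining (8), (9) and $N\le D$ yields
$$\mathbb P(F=0)\le\mathbb Ee^{-zF}\le\exp(-z\,\mathbb EF+2z^2D).$$
Take $z=\mathbb EF/(4D)$, which is at most $1/4$. ∎

### 4.4 The index policy

*Proof of Theorem 2.* Under the coupling of Lemma 2, every site that is busy in the loss version is busy in the waiting version. It suffices to treat the loss version.

Let $F_\theta(t)$ count the idle sites with $\gamma_i(X_i(t))>\theta$. Compare the system with a copy that is emptied at time $v$. By Lemma 2 and the stationarity of $X$,
$$\mathbb EF_\theta(t+v)\le\mathbb EF_\theta(t).$$
Hence $\mathbb EF_\theta(t)$ decreases to a limit $f(\theta)$.

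Put $\Delta=2\sqrt{D\ln N}$. Let $\Gamma$ be the finite set consisting of $0$ and all index values of all sites. Choose the smallest $\theta\in\Gamma$ with $f(\theta)\le\Delta$. It exists because $f(\max\Gamma)=0$. By (3), the second sum on the right of (6) has long-run mean at most $\Delta$.

Suppose $\theta>0$, and let $\theta'$ be its predecessor in $\Gamma$. Then $F_{\theta'}(t)$ counts the idle sites of index at least $\theta$, and its mean exceeds $\Delta$ at every time. Lemma 3 gives
$$\mathbb P(F_{\theta'}(t)=0)\le e^{-\Delta^2/(8D)}=N^{-1/2}.$$
Arrivals are Poisson, so jobs start at sites of index at least $\theta$ at a mean rate of at least $N\lambda(1-N^{-1/2})$. By (4), each of these jobs collects exactly $\theta/\mu$ of $r_i-g_{i,\theta}$ on average. The other jobs collect a nonnegative amount.

The expected amount collected after time $T$ by jobs that arrived before $T$ is at most
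$$N\lambda\int_0^T\mathbb E(\sigma-v)^+dv=o(T).$$
The third sum in (6) therefore has long-run mean at least $\theta N\rho(1-N^{-1/2})$. This also holds when $\theta=0$. Altogether,
$$R\ge U(\theta)-\Delta-\theta\rho\sqrt N\ge\Phi-\Delta-\sqrt N .\qquad ∎$$

### 4.5 General job sizes

Without the DFR assumption the coupling of Lemma 2 can fail. We instead make the real system follow a simulated one, in which jobs are always available. Sources are independent in this subsection.

Formula (1) makes sense for any $\rho>0$, and the next lemma allows $\rho\ge1$.

**Lemma 4.** *There are independent stationary schedules for the sites, each greedy for a randomly chosen set, with total start rate $N\mu\min\{\rho,1\}$ and total reward $\Phi$. Moreover, for fixed $\lambda$ and any $\eta>0$, replacing $\sigma$ by $\sigma+\eta$ does not decrease $\Phi$.*

*Proof.* Consider the greedy schedule for a nonempty set $A$. The source states at successive starts form a finite Markov chain with positive transition probabilities, and the times between starts have finite mean. The pair formed by the source state and the job age is therefore regenerative with finite mean cycle length, and has a stationary version.

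The site is busy whenever $X\in A$, and each job collects $1/\mu$ of $w^A$ on average. Hence the start rate is
$$\mu\,\mathbb E[B\,w^A(X)]=\mu\operatorname{cap}(A).$$
For $A=\emptyset$ there are no starts, and the formula still holds.

Let $A$ be either $\{\gamma>\theta^*\}$ or $\{\gamma\ge\theta^*\}$. By (3), (4) and (6), the reward of the site is $\pi g_{\theta^*}+\theta^*\operatorname{cap}(A)$. The definition of $\theta^*$ gives
$$\sum_i\operatorname{cap}_i(\{\gamma_i>\theta^*\})\le N\min\{\rho,1\}\le\sum_i\operatorname{cap}_i(\{\gamma_i\ge\theta^*\}).$$
Let each site choose independently between its two sets, with a common probability that makes the expected total capacity equal to $N\min\{\rho,1\}$. Since $\theta^*=0$ when $\rho\ge1$, the total reward is $U(\theta^*)=\Phi$ in all cases.

For the last claim, use primes for quantities computed with sizes $\sigma+\eta$. Let $\theta'$ be their threshold (5), and write $g_i'=g'_{i,\theta'}$. Since $r_i-g_i'\ge0$, a job of the shorter size $\sigma$ collects at most $\theta'/\mu'$ of this function on average. Applying (6), with the functions $g_i'$, to the schedules just constructed gives
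$$\Phi\le\sum_i\pi_ig_i'+N\lambda\theta'/\mu'=\Phi' .\qquad ∎$$

*Proof of Theorem 3.* Choose the time unit so that $\mu=1$. Put
$$\Delta=c\sqrt{N\ln N},\qquad \eta=\frac{\Delta}{N\lambda},$$
where $c\ge8$ will depend only on $G$. If $\eta\ge1$, then $\Phi\le N\lambda\le\Delta$ and we may offload every job. Assume $\eta<1$.

*The policy.* Simulate the schedules of Lemma 4 for sizes $\sigma+\eta$ on the actual source paths. Draw the initial simulated state of site $i$ from its stationary law given $X_i(0)$. The simulated reward is at least $\Phi$. The total start rate is $\Lambda=\min\{N\lambda,N/(1+\eta)\}$, so
$$N\lambda-\Delta\le\Lambda\le N\lambda .$$

Each simulated start issues a *token*, valid for $\eta$ time units. All outstanding tokens are cancelled at integer times. An arriving job takes the oldest valid token and runs at its site. If there is no token, the job is offloaded.

A simulated job lasts $\sigma+\eta$, where $\sigma$ is the size of the real job that took its token. If the token goes unused, $\sigma$ is a fresh sample from $G$. A real job thus ends no later than its simulated counterpart. Consequently a site holding a token is idle, and the simulation needs no knowledge of the future.

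Sizes are unseen when tokens are taken, so we may equivalently attach independent sizes to the tokens in advance. The simulated schedules then have exactly the law in Lemma 4. Whether a token is used is independent of its own size, because this is decided during the first $\eta$ time units of its simulated job.

Let $\delta$ be the rate of unused tokens. Relative to the simulation, a used token loses at most $\eta$ of reward, and an unused one loses at most $1+\eta$ on average. The simulated jobs present at time $0$ do not affect long-run averages. Therefore
$$R\ge\Phi-\Delta-\delta,\qquad\text{offload rate}=N\lambda-\Lambda+\delta\le\Delta+\delta. \tag{10}$$

*Unused tokens.* By stationarity and the cancellation rule, $\delta$ is the expected number of unused tokens issued in $[0,1]$. Let $Y(t)$ and $\Pi(t)$ count the tokens and the arrivals in $[0,t]$. Let $\mathcal E$ be the event that
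$$\sup_{t\le1}|Y(t)-\Lambda t|<\Delta/4\quad\text{and}\quad\sup_{t\le1}|\Pi(t)-N\lambda t|<\Delta/4 .$$

For $t\le1$, $Y(t)$ is a sum of $N$ independent counts. Each is stochastically bounded by one plus the number of renewals of $G$ in $[0,1]$, which has a finite exponential moment. Bernstein's inequality for such sums gives
$$\mathbb P(|Y(t)-\Lambda t|>\Delta/8)\le2\exp\big(-c_1\min\{\Delta^2/N,\Delta\}\big),$$
where $c_1>0$ depends only on $G$. A bound of the same form holds for $\Pi(t)$. Choose $c$ so that both bounds are at most $2N^{-2}$.

Apply these bounds at the times $k/N$, $1\le k\le N$. Between consecutive times the counts are monotone and their means change by at most $1<\Delta/8$. Hence $\mathbb P(\mathcal E^c)\le4/N$.

Suppose a token issued at time $t\le1-\eta$ goes unused. Let $v\le t$ be the last time at which the list of tokens became nonempty. Every arrival in $(v,t+\eta]$ takes a token issued in $[v,t]$, so
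$$\Pi(t+\eta)-\Pi(v)\le Y(t)-Y(v-).$$
On $\mathcal E$, the left side exceeds $N\lambda(t-v)+\Delta/2$ and the right side is smaller than that quantity. So on $\mathcal E$ only tokens issued after time $1-\eta$ can go unused.

Since $\mathbb E[Y(1)^2]\le c_2^2N^2$ for some $c_2$ depending only on $G$, Cauchy–Schwarz gives
$$\delta\le\Lambda\eta+\mathbb E[Y(1)\mathbf 1_{\mathcal E^c}]\le\Delta+2c_2\sqrt N .$$
Substituting into (10) completes the proof. ∎

## 5 Exploiting the model

**Two-state sources.** In [1], each source has a sunny state $\mathcal S$ with $r=1$ and a cloudy state $\mathcal C$ with $r=0$. They are entered at rates $\nu_S$ and $\nu_C$, respectively. Write $\nu=\nu_S+\nu_C$, $s^*=\nu_S/\nu$ and $\kappa=K(\mathcal S,\mathcal S)$. Our construction gives
$$\gamma(\mathcal S)=\kappa,\qquad\gamma(\mathcal C)=0,\qquad\operatorname{cap}(\{\mathcal S\})=s^*/\kappa,$$
and therefore
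$$\Phi/N=\min\{s^*,\rho\kappa\}.$$
For exponential sizes, $\kappa=(\nu_S+\mu)/(\nu+\mu)$. This recovers the formula of [1], and shows that their scheduler is asymptotically optimal among all policies.

For general sources, $\Phi$ is concave and piecewise linear in $N\rho$, and its nonzero slopes are index values. The two regimes found in [1] become a sequence of regimes, with $\theta^*$ as the renewable share of an additional unit of load.

**Exponential sizes.** Here $K=\mu(\mu-Q)^{-1}$. The function $Kw^A$ equals $1$ on $A$ and is annihilated by $\mu-Q$ off $A$. It is therefore the probability of reaching $A$ before the independent time $\sigma$. Since $\pi K=\pi$, the capacity of $A$ is this probability under the stationary law. For identically distributed sources, (1) becomes
$$\frac\Phi N=\int_0^1\min\Big\{\rho,\ \mathbb P_\pi\Big(\max_{0\le t\le\sigma}\gamma(X(t))>u\Big)\Big\}\,du .$$

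The index is
$$\gamma(x)=\min_{\tau>0}\frac{\mathbb E_x\int_0^\tau e^{-\mu t}r(X(t))\,dt}{\mathbb E_x\int_0^\tau e^{-\mu t}\,dt}, \tag{11}$$
where $\tau$ ranges over stopping times, possibly infinite.

To verify (11), put $\theta=\gamma(x)$ and $\ell=\theta-K(r-g_\theta)$. By (4), $\ell\ge0$ and $\ell(x)=0$. Also $(\mu-Q)\ell=\mu(\theta-r+g_\theta)$. Dynkin's formula gives
$$\mathbb E_x\int_0^\tau e^{-\mu t}\big(r(X(t))-\theta\big)dt=\mathbb E_x\int_0^\tau e^{-\mu t}g_\theta(X(t))\,dt+\frac1\mu\mathbb E_x\big[e^{-\mu\tau}\ell(X(\tau))\big].$$
The right side is nonnegative, and it vanishes when $\tau$ is the hitting time of $\{\gamma>\theta\}$.

Thus $1-\gamma$ is the Gittins index of the grid cost $1-r$. A site is ranked by the smallest average renewable power that would be forgone by leaving it idle for a while.

**Simpler rules.** Take exponential sizes with $\mu=1$, independent sources, $N=2n$, and the loss version of each rule. Let $n$ sites have two-state sources, and let the other $n$ have a constant supply $r\equiv\beta$. We use the Erlang loss probability $b_n\sim\sqrt{2/(\pi n)}$ for $n$ servers with offered load $n$.

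First consider the rule that chooses the largest current supply. Set $\beta=1/2$, $s^*=\varepsilon$ and $\rho=\varepsilon/4$. The number of sunny sites is about $n\varepsilon$, while the number of running jobs is dominated by a Poisson variable of mean $n\varepsilon/2$. Almost all jobs therefore start at sunny sites, and
$$R=N\rho\,(\kappa+o(1)),\qquad\text{whereas}\qquad\Phi\ge N\rho/2 .$$
As $\nu\to\infty$ we have $\kappa\to\varepsilon$, so $R/\Phi$ can be made arbitrarily small. Even without a federation, with each site serving its own load $\rho$, the reward would be at least $N\rho/4$.

Next consider the rule that maximizes $Kr$, the renewable energy expected by the arriving job. Set $\rho=1/2$, $\nu_S=\varepsilon$, $\nu_C=1/\varepsilon$ and $\beta=(1-\varepsilon)s^*$. Then $Kr(\mathcal C)=s^*\nu/(\nu+1)>\beta$, so the rule always prefers the two-state sites. Only a fraction $b_n$ of the jobs overflows to the others. Hence
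$$R\le ns^*+o(N),\qquad\text{whereas}\qquad\Phi=n\big(s^*+\beta(1-s^*/\kappa)\big).$$
Since $s^*/\kappa=(\varepsilon+s^*)/(1+\varepsilon)$, the ratio $ns^*/\Phi$ tends to $1/2$ as $\varepsilon\to0$.

In both examples the index policy has $R/\Phi\to1$ as $N\to\infty$, by Theorem 2.

**Deferral and the size of the error.** Theorem 1 covers policies that delay jobs without limit. With independent sources and DFR sizes, such delays can therefore gain at most $2\sqrt{N\ln N}+\sqrt N$ over the index policy.

This order is sharp up to the factor $\sqrt{\ln N}$. Take exponential sizes, $\rho=1/2$, $n$ sites with $r\equiv1$ and $n$ sites with $r\equiv0$. Holding all jobs for the first group gives a critically loaded $M/M/n$ queue, whose reward is $\Phi=n$. The loss version of the index policy earns $n(1-b_n)$, so its gap is asymptotic to $\sqrt{N/\pi}$.

**Correlation.** The value $\Phi$ depends only on the individual sources. For DFR sizes, correlation within regions therefore has no first-order effect on the optimum, provided the largest region has $o(N/\ln N)$ sites.

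A weather chain that modulates every site, as considered in [1], is different. Theorem 1 applies once the common state is included in each $X_i$. However, $D=N^2$ in that case, and Theorem 2 gives no information.

## 6 Conclusions

For independent finite Markov sources and any job-size distribution with finite mean, formula (1) gives the optimal use of renewable power up to $O(\sqrt{N\ln N})$, uniformly in the sources. For DFR sizes, a load-independent index rule achieves this accuracy with absolute constants, and it remains asymptotically optimal under correlation within small enough regions.

Three questions remain open. We have not determined whether the plain index rule is asymptotically optimal outside the DFR class, whether the logarithm can be removed, or what the optimal policy is when all sites share a common weather process.
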